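\documentclass[leqno]{amsart}
\usepackage{amssymb,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_n}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dv}{div}

\title[Shape derivatives for Lipschitz lenses]{Shape derivatives for nonlinear ultrasound focusing by Lipschitz lenses, with or without sound diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This work justifies the shape gradient used to optimize acoustic lenses in nonlinear ultrasound. Muhr, Nikoli\'c, Wohlmuth and Wunderlich expressed the derivative of a tracking functional, subject to Westervelt's equation, as an integral over the lens surface. They assumed a $C^{1,1}$ lens, positive sound diffusivity, and the existence and additional regularity of a small solution. We prove their formula for every Lipschitz lens and all nonnegative diffusivities, including the undamped quasilinear hyperbolic case. Existence and regularity are proved rather than assumed, and the formula holds at every time before the solution breaks down. We then show that the shape derivative converges at a linear rate as the diffusivities vanish, for all planar Lipschitz lenses and for $C^1$, convex or polyhedral lenses in three dimensions.
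\end{abstract}
\maketitle

\section{Introduction}
In lithotripsy and other uses of high-intensity ultrasound, a lens concentrates a pressure wave on a small target. Its shape can be improved by a gradient method, once the derivative of the cost with respect to the lens surface is known.

For Westervelt's equation with piecewise constant coefficients, a surface formula for this derivative is the main theorem of Muhr, Nikoli\'c, Wohlmuth and Wunderlich \cite[Section 4]{MNWW}. That theorem is conditional. Well-posedness is stated there as an open problem and assumed (Assumption~1), and so is piecewise regularity of the state and the adjoint state (Assumption~2). Both subdomains have to be of class $C^{1,1}$. The proof absorbs the nonlinearity into the strong damping, so the solution and the final time must be small, depending on the sound diffusivity $b>0$. The lenses computed in \cite{MNWW}, however, have corners, and the effect of $b$ is reported to be negligible.

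Other results on shape optimization in nonlinear acoustics also rely on strong damping. For constant coefficients and smooth domains see \cite{KP} and, for more general models with small data, \cite{MN}. Lenses were treated with an additional nonlinear damping in \cite{NK}, using the model of \cite{BKR}, and with a semilinear equation and a phase field in \cite{GMN}. The limit $b\to0$ was analyzed in \cite{KN} for the state in a homogeneous medium. For the elliptic conductivity problem, surface formulas on polygonal inclusions are given in \cite{BFV,Hanke}. We know of no earlier shape derivative for a lens in an undamped nonlinear medium.

We improve the theorem of \cite{MNWW} in dimensions two and three as follows.
\begin{itemize}
\item Both assumptions are removed, and the domains and deformations need only be Lipschitz (Theorems~\ref{thm:state} and~\ref{thm:main}).
\item The diffusivity may vanish in either medium or in both. The excitation need not be small, and the final time may be any time before breakdown. The derivative is a Fr\'echet derivative with a quadratic remainder.
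\item As the two diffusivities tend to zero, in any ratio, the derivative converges at a linear rate (Theorem~\ref{thm:limit}). In the plane this holds for every Lipschitz lens. In three dimensions, and for convergence of the gradient as a function on the surface, we need a spectral condition which $C^1$, convex and polyhedral lenses satisfy.
\end{itemize}

We differentiate the equation only in time and recover spatial regularity from elliptic estimates. This strategy is classical \cite{DH} and was applied to a transmission problem in \cite{AO}. The elliptic input is the Rellich method of Verchota \cite{Ver} and of Escauriaza, Fabes and Verchota \cite{EFV}. To link the two, we read the interface condition as an ordinary differential equation for the density of a single layer potential. The resulting estimate does not need positive damping. It supplies both the pointwise bound that the nonlinearity requires and the gradient traces that occur in the formula.

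Section~\ref{sec:setting} introduces the state, optimization and adjoint problems. Well-posedness is proved in Section~\ref{sec:state}, and stability under deformations in Section~\ref{sec:calculus}. The derivative is computed in Section~\ref{sec:derivative}. Section~\ref{sec:limit} treats vanishing diffusivity.

\section{Problem setting}\label{sec:setting}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, with a measurable partition $\partial\Omega=\Gamma_n\cup\Gamma_a$. The lens is an open Lipschitz set $\Omega_l$ with $\overline{\Omega}_l\subset\Omega$. We put $\Gamma=\partial\Omega_l$, $\Omega_f=\Omega\setminus\overline\Omega_l$ and $Q_T=\Omega\times(0,T)$. The unit normal $n$ points out of $\Omega_l$ on $\Gamma$ and out of $\Omega$ on $\partial\Omega$. We write $v_i=v|_{\Omega_i}$ and $\jump v=v_l-v_f$. The Laplacian $\Delta v$ is always taken in each subdomain separately. The coefficients $c,b,k$ have constant values
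\[
c_i>0,\qquad b_i\ge0,\qquad k_i\in\R\qquad\text{in }\Omega_i,\quad i\in\{l,f\}.
\]
Let $V=H^1(\Omega)$. We freely use the embeddings $V\subset L^6(\Omega)$ and $L^{6/5}(\Omega)\subset V^\star$, and the traces from $V$ to $L^4(\Gamma)$ and $L^4(\partial\Omega)$.

States and sources are \emph{causal}: they are defined for $t<T$, vanish for $t<0$, and are differentiated as distributions on $(-\infty,T)$. This encodes zero initial data. The abbreviations $L^r(X)$, $W^{j,r}(X)$ and $H^j(X)$ denote spaces of causal $X$-valued functions, and $\dt^{-1}v=\int_0^tv$. For $\phi\in V$ set
\begin{align*}
\langle\A v,\phi\rangle&=\int_\Omega(c^2\nabla v+b\nabla\dot v)\cdot\nabla\phi+\int_{\Gamma_a}\Bigl(c_f\dot v+\frac{b_f}{c_f}\ddot v\Bigr)\phi,\\
\langle G[g],\phi\rangle&=\int_{\Gamma_n}(c_f^2g+b_f\dot g)\phi .
\end{align*}
The state problem of \cite{MNWW} is Westervelt's equation with $\dn u=g$ on $\Gamma_n$ and $\dot u+c\,\dn u=0$ on $\Gamma_a$. Its weak form is
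\begin{equation}\label{state}
\dt^2m(u)+\A u=G[g],\qquad m(u)=u-ku^2 .
\end{equation}
Throughout, the excitation satisfies
\begin{equation}\label{g}
g\in H^4(L^4(\Gamma_n))\quad\text{on every bounded time interval.}
\end{equation}

Let $\E_0(T)$ be the space of causal functions for which
\[
\|v\|_{\E_0(T)}=\|v\|_{L^\infty(V)}+\|\dot v\|_{L^\infty(L^2)}+\|\dt(\sqrt b\,\nabla v)\|_{L^2(L^2)}+\|\dt(v|_{\Gamma_a})\|_{L^2(L^2(\Gamma_a))}
\]
is finite, and let $\|v\|_{\E_j}=\sum_{i\le j}\|\dt^iv\|_{\E_0}$. By causality, the last term of this sum controls the others. A \emph{regular solution} on $[0,T]$ is a solution $u\in\E_2(T)$ of \eqref{state} such that $1-2ku>0$ and
\[
R(T):=\|\dot u\|_{L^\infty(Q_T)}+\|(1-2ku)^{-1}\|_{L^\infty(Q_T)}<\infty .
\]

\subsection{A linear problem}
All our energy estimates come from the following lemma.

\begin{lemma}\label{lem:linear}
Let $\Lambda^{-1}\le\alpha\le\Lambda$ on $Q_T$, $\dot\alpha\in L^\infty(Q_T)$, and
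\[
\int_0^T\bigl(\|\dot\alpha\|_{L^\infty}+\|\mu_1\|_{L^\infty}+\|\mu_0\|_{L^3}+\|\mu_2\|_{L^3}\bigr)\,dt\le\Lambda .
\]
For $f\in L^1(L^2)$ and $\ell\in W^{1,1}(V^\star)$, the equation
\[
\dt(\alpha\dot v)+\mu_1\dot v+\mu_0v+\dt^{-1}(\mu_2\dot v)+\A v=f+\ell
\]
has a unique solution in $\E_0(T)$, and
\begin{equation}\label{energy}
\|v\|_{\E_0(t)}\le C(\Lambda,T)\int_0^t\bigl(\|f\|_{L^2}+\|\dot\ell\|_{V^\star}\bigr)\,ds,\qquad t\le T.
\end{equation}
The constant is independent of $b_l,b_f$ and of the lens.
\end{lemma}

\begin{proof}
First let all $\mu_j$ vanish. Test a Galerkin approximation with $\dot v$ and put
\[
e=\frac12\int_\Omega(\alpha\dot v^2+c^2|\nabla v|^2+v^2)+\frac{b_f}{2c_f}\int_{\Gamma_a}\dot v^2 .
\]
Then
\begin{multline*}
e(t)+\int_0^t\Bigl(\int_\Omega b|\nabla\dot v|^2+\int_{\Gamma_a}c_f\dot v^2\Bigr)\\
=\int_{Q_t}\bigl(f+v-\tfrac12\dot\alpha\dot v\bigr)\dot v+\langle\ell(t),v(t)\rangle-\int_0^t\langle\dot\ell,v\rangle .
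\end{multline*}
Young's and Gronwall's inequalities give \eqref{energy}, and a weak limit is a solution. If $v\in\E_0$ solves the homogeneous equation, then $W=\dt^{-1}v$ satisfies $\alpha\ddot W+\A W=0$, with each term in $L^2(V^\star)$. We may test with $\dot W$, and Gronwall's inequality gives $W=0$.

In general, move the terms with $\mu_j$ to the right. They satisfy
\[
\|\mu_1\dot v+\mu_0v\|_{L^2}+\|\mu_2\dot v\|_{V^\star}\le C\bigl(\|\mu_1\|_{L^\infty}+\|\mu_0\|_{L^3}+\|\mu_2\|_{L^3}\bigr)\|v\|_{\E_0(t)}
\]
at almost every $t$. Picard iteration and Gronwall's inequality finish the proof.
\end{proof}

The choice $\mu_1=\dot\alpha$, $\mu_0=\ddot\alpha$ gives the operator $\dt^2(\alpha v)+\A v$. The choice $\mu_1=-\dot\alpha$ gives $\alpha\ddot v+\A v$.

\subsection{The shape optimization problem}
Fix an open focal region $D$ with $\overline D\subset\Omega_f$. If $u$ is a regular solution on $[0,T]$, the cost of the lens is
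\[
J(\Omega_l)=\int_0^T\!\!\int_D(u-u_d)^2 .
\]
We assume that the target satisfies
\begin{equation}\label{target}
u_d\in L^2(0,T;L^2(D)),\qquad\text{and}\quad u_d\in H^1(0,T;L^2(D))\ \text{ if }b_lb_f=0 .
\end{equation}
It need not vanish at either end of $(0,T)$.

\subsection{The adjoint problem}
Let $\A^*$ be obtained from $\A$ by replacing $\dt$ with $-\dt$. The adjoint problem is
\begin{equation}\label{adjoint}
\alpha\ddot p+\A^*p=h_D,\qquad p(T)=\dot p(T)=0,
\end{equation}
where $\alpha=1-2ku$ and $h_D=2(u-u_d)\chi_D$. Memberships of $p$ in causal spaces refer to $p(T-\cdot)$.

\begin{proposition}\label{prop:adjoint}
Let $u$ be a regular solution on $[0,T]$, and assume \eqref{target}. Then \eqref{adjoint} has a unique solution
\[
p\in H^1(V)\cap H^2(L^2),\qquad p|_{\Gamma_a}\in H^2(L^2(\Gamma_a)).
\]
If $u_d\in H^1(0,T;L^2(D))$, then $\|p\|_{\E_1}\le C(R(T),T)\|h_D\|_{H^1(0,T;L^2)}$, uniformly in $b$.
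\end{proposition}

\begin{proof}
Reverse time. Lemma~\ref{lem:linear} gives a unique solution in $\E_0$. If $b_l,b_f>0$, test the Galerkin equations also with $\ddot p$, and write
\[
c^2\nabla p\cdot\nabla\ddot p=\dt(c^2\nabla p\cdot\nabla\dot p)-c^2|\nabla\dot p|^2 .
\]
Together with the $\E_0$ bound, this controls $\nabla\dot p$ in $L^\infty(L^2)$, and $\ddot p$ in $L^2(L^2)$ and $L^2(L^2(\Gamma_a))$.

If $h_D\in H^1(0,T;L^2)$, put $h_j=\min(jt,1)h_D$. Then $\dot h_j$ is bounded in $L^1(L^2)$. Solve $\dt(\alpha\dot y_j)+\A y_j=\dot h_j$ by Lemma~\ref{lem:linear}. The functions $p_j=\dt^{-1}y_j$ are bounded in $\E_1$ and satisfy $\alpha\ddot p_j+\A p_j=h_j$. Let $j\to\infty$.
\end{proof}

\section{Well-posedness of the state problem}\label{sec:state}
In this section, constants and exponents depend on the lens only through its Lipschitz character and its distance from $\partial\Omega$.

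\subsection{Basics of layer potentials}
Let $N=(1-\Delta_{\R^d})^{-1}$ and $S\psi=N(\psi\,d\sigma)$, where $\sigma$ is surface measure on $\Gamma$. We use two known facts.

First, $\|S\psi\|_{H^1(\R^d)}$ is comparable to $\|\psi\|_{H^{-1/2}(\Gamma)}$, and
\begin{equation}\label{jumps}
\dn(S\psi)_l=(\tfrac12+K)\psi,\qquad\dn(S\psi)_f=(-\tfrac12+K)\psi,
\end{equation}
where $K$ is bounded on $H^s(\Gamma)$ for $-1<s<0$; see \cite{Cos}.

Second, let $\psi\in L^r(\Gamma)$, $1<r<\infty$. Then the nontangential maximal functions of $\nabla S\psi$ on both sides have $L^r$ norm at most $C\|\psi\|_{L^r}$. The nontangential limits exist almost everywhere, satisfy \eqref{jumps}, and have the same tangential part $\nabla_\Gamma S\psi$. In particular $K$ is bounded on $L^r(\Gamma)$. For the harmonic kernel see \cite{CMM,Ver}. Our kernel differs from it by a function with locally bounded gradient, so the statements carry over. For the same reason, $K$ differs from the adjoint harmonic double layer operator $K_0$ by a compact operator on $L^2(\Gamma)$.

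For a Lipschitz field $\Theta$ with compact support in $\Omega$, put
\[
A_\Theta=D\Theta+D\Theta^T-(\dv\Theta)I .
\]
If $v$ and $p$ are real functions of the form $Nw+S\psi$, with $w\in L^2(\R^d)$ and $\psi\in L^2(\Gamma)$, then the Rellich identity
\begin{equation}\label{rellich}
\begin{aligned}
\int_{\Omega_i}\nabla v\cdot A_\Theta\nabla p={}&-\int_{\Omega_i}\bigl(\Delta v\,\Theta\cdot\nabla p+\Delta p\,\Theta\cdot\nabla v\bigr)\\
&\pm\int_\Gamma\bigl(\dn v_i\,\Theta\cdot\nabla p_i+\dn p_i\,\Theta\cdot\nabla v_i-\nabla v_i\cdot\nabla p_i\,\Theta\cdot n\bigr)
\end{aligned}
\end{equation}
holds, with $+$ for $i=l$ and $-$ for $i=f$. Indeed, for $w\in C_c^\infty$ apply the divergence theorem to
$(\Theta\cdot\nabla p)\nabla v+(\Theta\cdot\nabla v)\nabla p-(\nabla v\cdot\nabla p)\Theta$
on subdomains whose boundaries approach $\Gamma$ nontangentially \cite[Theorem 1.12]{Ver}. The maximal function bound allows dominated convergence. Both sides are continuous in $w\in L^2$.

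The next lemma is a version of the results of \cite{Ver,EFV}. We include a proof because we need uniform constants.

\begin{lemma}\label{lem:invert}
The operator $M_\rho=I+2\rho K$ is invertible on $H^{-1/2}(\Gamma)$ for complex $|\rho|\le1$. For all $q\ge2$ sufficiently close to $2$, it is invertible on $L^q(\Gamma)$ for real $\rho\in[-1,1]$. The inverses are bounded uniformly in $\rho$.
\end{lemma}

\begin{proof}
Put $v=S\psi$, $\nu_i=\dn v_i$ and $\zeta=M_\rho\psi$. By \eqref{jumps},
\[
\psi=\nu_l-\nu_f,\qquad\zeta=(1+\rho)\nu_l-(1-\rho)\nu_f .
\]
Green's formula gives
\[
\langle\zeta,\bar v\rangle=(1+\rho)\|v\|^2_{H^1(\Omega_l)}+(1-\rho)\|v\|^2_{H^1(\R^d\setminus\overline\Omega_l)} .
\]
On either side, $v$ has the least $H^1$ norm among functions with its trace. Both norms are therefore comparable to $\|v\|_{H^{1/2}(\Gamma)}$, and the real part of the right side dominates a multiple of $\|\psi\|_{H^{-1/2}}^2$. The Lax--Milgram lemma, for the inner product $\langle\psi,\overline{S\psi'}\rangle$, proves the first assertion.

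Now let $\rho$ and $\psi\in L^2(\Gamma)$ be real, and let $\|\cdot\|$ be the $L^2(\Gamma)$ norm. We claim that $\|\psi\|\le C\|\zeta\|$. This is clear for small $|\rho|$, so let $|\rho|\ge\rho_0>0$. Choose a smooth field $\Xi$, compactly supported in $\Omega$, with $\Xi\cdot n$ bounded below by a positive constant on $\Gamma$. We know that $\|v\|_{H^1}\le C\|\zeta\|$. Hence \eqref{rellich} with $p=v$ gives
\begin{equation}\label{Ii}
\mathcal I_i:=\int_\Gamma\bigl((|\nabla_\Gamma v|^2-\nu_i^2)\,\Xi\cdot n-2\nu_i\,\Xi\cdot\nabla_\Gamma v\bigr)=O(\|\zeta\|^2).
\end{equation}
The combination $(1+\rho)\mathcal I_l-(1-\rho)\mathcal I_f$ equals
\[
2\rho\int_\Gamma(|\nabla_\Gamma v|^2+\nu_l\nu_f)\,\Xi\cdot n-\int_\Gamma\zeta\bigl((\nu_l+\nu_f)\,\Xi\cdot n+2\,\Xi\cdot\nabla_\Gamma v\bigr).
\]
Moreover $4\nu_l\nu_f=\rho^{-2}(\zeta-\psi)^2-\psi^2\ge-2|\zeta\psi|$. It follows that
\[
\|\nabla_\Gamma v\|^2\le C\bigl(\|\zeta\|\|\psi\|+\|\zeta\|^2\bigr).
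\]
By \eqref{Ii}, also $\|\nu_i\|\le C(\|\nabla_\Gamma v\|+\|\zeta\|)$. This proves the claim. Since $M_0=I$, the method of continuity gives invertibility on $L^2(\Gamma)$.

Finally we apply Shneiberg's theorem in the form of \cite[Theorem A.1]{ABES}. It states that an operator which is bounded on a complex interpolation scale and invertible at an interior point is invertible nearby. The size of the neighborhood and the bounds for the inverses depend only on that point, the endpoint norms and the norm of the given inverse.
\end{proof}

\subsection{An auxiliary result on piecewise regularity}
Fix $q\in(2,4]$ as in Lemma~\ref{lem:invert}. Let $\M$ consist of the functions $v\in V$ with finite norm
\[
\|v\|_\M=\|v\|_V+\|\Delta v\|_{L^2}+\|\jump{\dn v}\|_{L^q(\Gamma)}+\|\dn v\|_{L^4(\partial\Omega)} .
\]
Take $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $\overline\Omega_l$. For any $v\in V$ with $\Delta v\in L^2$, the weak normal derivatives lie in $H^{-1/2}$, and Green's formula gives
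\begin{equation}\label{rep}
\eta v=Nw+S\psi,\quad w=\eta(v-\Delta v)-2\nabla\eta\cdot\nabla v-v\Delta\eta,\quad\psi=\jump{\dn v}.
\end{equation}
Since $Nw\in H^2(\R^d)$, the function $\omega=\dn Nw$ satisfies $\|\omega\|_{L^4(\Gamma)}\le C\|w\|_{L^2}$. For weights $\lambda_l,\lambda_f\ge0$, not both zero, \eqref{jumps} yields
\begin{equation}\label{weighted}
\jump{\lambda\dn v}=\frac{\lambda_l+\lambda_f}2\,(M_\rho\psi+2\rho\omega),\qquad\rho=\frac{\lambda_l-\lambda_f}{\lambda_l+\lambda_f}\in[-1,1].
\end{equation}
We write $\rho_c,M_c$ for these objects when $\lambda=c^2$, and $\rho_b,M_b$ when $\lambda=b$.

\begin{lemma}\label{lem:M}
\textup{(a)} The gradient of $v\in\M$ has one-sided traces $\nabla v_l,\nabla v_f\in L^q(\Gamma)^d$, bounded by $C\|v\|_\M$, and $\nabla v_l-\nabla v_f=\jump{\dn v}\,n$.

\textup{(b)} Replacing $\jump{\dn v}$ by $\jump{c^2\dn v}$ gives an equivalent norm on $\M$.

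\textup{(c)} $\M$ embeds continuously in $C^\theta(\overline\Omega)$ for some $\theta>0$.
\end{lemma}

\begin{proof}
For (a), add the Sobolev trace of $\nabla Nw$ to the nontangential limits of $\nabla S\psi$. The result does not depend on $\eta$. Part (b) follows from \eqref{weighted} and Lemma~\ref{lem:invert}.

For (c), we have $Nw\in H^2\subset C^{1/2}$. On bounded sets, the kernel $E$ of $N$ satisfies
\[
|E(x-y)-E(x'-y)|\le C|x-x'|^\theta\bigl(|x-y|^{2-d-\theta}+|x'-y|^{2-d-\theta}\bigr).
\]
H\"older's inequality on $\Gamma$ thus bounds $S\psi$ in $C^\theta$ for $0<\theta<1-(d-1)/q$. Finally, $(1-\eta)v$ solves a Neumann problem on $\Omega$ with source in $L^2(\Omega)$ and boundary datum in $L^4(\partial\Omega)$. On a Lipschitz domain in dimension at most three, these norms and the $L^2$ norm of the solution control a H\"older norm \cite[Proposition 3.6]{Nit}.
\end{proof}

\begin{proposition}\label{prop:interface}
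Let $r\in\{2,\infty\}$, $v\in W^{1,r}(V)$, $h\in L^r(L^2)$ and $\tilde g\in L^r(L^4(\Gamma_n))$. If $\A v=h+G[\tilde g]$, then
\begin{equation}\label{interface}
\|v\|_{L^r(\M)}\le C_\Gamma\bigl(\|h\|_{L^r(L^2)}+\|v\|_{W^{1,r}(V)}+\|\tilde g\|_{L^r(L^4(\Gamma_n))}\bigr).
\end{equation}
This holds for all $b_l,b_f\ge0$. The constant $C_\Gamma$ may depend on them and is nondecreasing in $T$.
\end{proposition}

\begin{proof}
Put $a_i=c_i^2+b_i\dt$. On causal distributions, $a_i$ is invertible. Its inverse is multiplication by $c_i^{-2}$ if $b_i=0$, and convolution with $b_i^{-1}e^{-c_i^2t/b_i}$ otherwise. In both cases the inverse has norm at most $c_i^{-2}$ on $L^r$. Testing in $\Omega_i$ gives $-\Delta v=a_i^{-1}h\in L^r(L^2(\Omega_i))$. Green's formula and the injectivity of $a_f$ then give
\begin{equation}\label{conditions}
a_l\dn v_l=a_f\dn v_f\ \text{ on }\Gamma,\qquad\dn v=\chi_{\Gamma_n}\tilde g-c_f^{-1}\chi_{\Gamma_a}\dot v\ \text{ on }\partial\Omega .
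\end{equation}
It remains to bound $\psi=\jump{\dn v}\in L^r(H^{-1/2})$ in $L^r(L^q)$ by the same norm of $\omega$.

If $b=0$, then $M_c\psi=-2\rho_c\omega$, and Lemma~\ref{lem:invert} applies. Otherwise put
\[
\varepsilon=\frac{b_l+b_f}{c_l^2+c_f^2},\qquad\xi=M_b\psi+2\rho_b\omega,\qquad\mathsf L=M_cM_b^{-1}.
\]
By \eqref{weighted}, the interface condition reads $\varepsilon\dot\xi+M_c\psi+2\rho_c\omega=0$. Since $\rho_bM_c-\rho_cM_b=(\rho_b-\rho_c)I$, this is
\[
\varepsilon\dot\xi+\mathsf L\xi=2(\rho_b-\rho_c)M_b^{-1}\omega .
\]
The operator $\mathsf L$ is bounded on $H^{-1/2}(\Gamma)$, so
\begin{equation}\label{duhamel}
\xi(t)=2(\rho_b-\rho_c)\int_0^{t/\varepsilon}e^{-s\mathsf L}M_b^{-1}\omega(t-\varepsilon s)\,ds,\qquad\psi=M_b^{-1}(\xi-2\rho_b\omega).
\end{equation}
By Lemma~\ref{lem:invert}, both $M_b^{-1}$ and $\mathsf L$ restrict to bounded operators on $L^q(\Gamma)$. This includes the cases $\rho_b=\pm1$, in which one medium is undamped. Therefore
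\begin{equation}\label{psi}
\|\psi\|_{L^r(L^q)}\le C\Bigl(1+\int_0^{T/\varepsilon}\|e^{-s\mathsf L}\|\,ds\Bigr)\|\omega\|_{L^r(L^q)},
\end{equation}
with $C$ independent of $b$.
\end{proof}

\subsection{Existence up to breakdown}

\begin{theorem}\label{thm:state}
For every Lipschitz lens and all $b_l,b_f\ge0$, there is a maximal $T^*\in(0,\infty]$ such that \eqref{state} has a regular solution on $[0,T]$ for each $T<T^*$. This solution is unique and has the following properties.

\textup{(a)} If $T<T^*$, $T\le T_1$ and $R(T)\le R_0$, then
\[
\|u\|_{\E_2(T)}\le C\|g\|_{H^4(L^4)},\qquad\|u\|_{W^{1,\infty}(\M)}\le CC_\Gamma\|g\|_{H^4(L^4)} .
\]
Here $C=C(R_0,T_1)$ is independent of the lens and of $b$ in a bounded set.

\textup{(b)} $R$ is continuous and $R(0+)=1$. If $T^*<\infty$, then $R(T)\to\infty$ as $T\uparrow T^*$.

\textup{(c)} For any given $T$, we have $T^*>T$ if $g$ is small enough in $H^4(L^4(\Gamma_n))$.
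\end{theorem}

\begin{proof}
\emph{A priori bounds.} Let $u$ be a regular solution and $\alpha=1-2ku$. Differentiating \eqref{state} twice shows that $v=\ddot u\in\E_0$ solves
\begin{equation}\label{twice}
\dt(\alpha\dot v)+3\dot\alpha\dot v+\A v=G[\ddot g]+6kv^2 .
\end{equation}
Apply the Gagliardo--Nirenberg inequality $\|f'\|_{L^4}^2\le C\|f\|_{L^\infty}\|f''\|_{L^2}$ on $(-\infty,t)$ to $f=\dot u(x,\cdot)$. It gives $\|v^2\|_{L^2(Q_t)}\le CR_0\|\dot v\|_{L^2(Q_t)}$. By Lemma~\ref{lem:linear},
\[
\|v\|_{\E_0(t)}^2\le C\|g\|_{H^4(L^4)}^2+C\int_0^t\|v\|_{\E_0(s)}^2\,ds,
\]
and Gronwall's inequality gives the first bound in (a). The second follows from Proposition~\ref{prop:interface}, applied to
\[
\A\dot u=G[\dot g]-\alpha\dt^3u-3\dot\alpha\ddot u .
\]
Now $\dot u$ is bounded in $C^\theta$ and Lipschitz in time with values in $L^2$. For some $\vartheta\in(0,1)$ we have
\begin{equation}\label{interp}
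\|f\|_{L^\infty(\Omega)}\le C\|f\|_{C^\theta(\overline\Omega)}^{1-\vartheta}\|f\|_{L^2(\Omega)}^{\vartheta}.
\end{equation}
Thus $\dot u$ is continuous with values in $L^\infty$. So $R$ is continuous and $R(0+)=1$.

\emph{Uniqueness.} The difference $z$ of two regular solutions $u_1,u_2$ satisfies $\dt^2(\bar\alpha z)+\A z=0$, where $\bar\alpha=1-k(u_1+u_2)$. Lemma~\ref{lem:linear} gives $z=0$.

\emph{Extension.} Suppose that $u$ is a regular solution on $[0,t_0]$, with $t_0\le T_1$ and $R(t_0)\le R_0$. We allow $t_0=0$, with $u=0$ and $R_0=1$. We extend $u$ by a time $\tau\le1$ that does not depend on $t_0$. Let
\[
\mathcal B=\{w\in\E_2(t_0+\tau):\ w=u\text{ for }t<t_0,\ \|w\|_{\E_2}\le R_1,\ \|\dot w\|_{L^\infty}\le R_2\}.
\]
By weak-$*$ compactness, $\mathcal B$ is complete in the $\E_0$ metric. If $R_1,R_2$ are large in terms of the bounds in (a), it contains the reflection
\[
w(t_0+s)=6u(t_0-s)-8u(t_0-2s)+3u(t_0-3s).
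\]
We choose $R_1$, $R_2$ and $\tau$, in this order.

For $\tau R_2$ small, $\alpha_w=1-2kw$ has positive upper and lower bounds independent of $R_1,R_2$. Use Lemma~\ref{lem:linear} to solve
\[
\dt^2(\alpha_wv)+\A v=G[\ddot g]+4k(\dot w\,\dt^3w+\ddot w^2).
\]
Then $U=\dt^{-2}v$ satisfies $\alpha_w\ddot U+\A U=G[g]+2k\dot w^2$, and $U=u$ for $t<t_0$ by linear uniqueness. Consider the time integrals of the coefficients and of the interior source in Lemma~\ref{lem:linear}. Their parts over $(0,t_0)$ are controlled by (a). The remaining parts are at most $\tau C(R_1,R_2)\le1$ for small $\tau$. Hence $\|U\|_{\E_2}$ is bounded independently of $R_1,R_2$, and we take $R_1$ above this bound. Next,
\[
\A\dot U=G[\dot g]+4k\dot w\ddot w+2k\dot w\ddot U-\alpha_w\dt^3U .
\]
Since $V\subset L^4$, the last three terms are bounded in $L^\infty(L^2)$ independently of $R_2$. Proposition~\ref{prop:interface} and Lemma~\ref{lem:M}(c) then bound $\|\dot U\|_{L^\infty}$, and we take $R_2$ above this bound. Thus $w\mapsto U$ maps $\mathcal B$ to itself.

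For $w_1,w_2\in\mathcal B$, the difference $z=U_1-U_2$ solves
\[
\alpha_{w_1}\ddot z+\A z=2k(w_1-w_2)\ddot U_2+2k(\dot w_1+\dot w_2)(\dot w_1-\dot w_2).
\]
The right side vanishes for $t<t_0$, so $\|z\|_{\E_0}\le\tau C(R_1,R_2)\|w_1-w_2\|_{\E_0}$. For small $\tau$ the map is a contraction, and its fixed point extends $u$. This proves $T^*>0$ and completes (b).

For (c), apply (a) with $R_0=3$. If $g$ is small, then $R(t)\le3$ implies $R(t)\le2$ for $t\le T$, $t<T^*$. Now use (b).
\end{proof}

\section{Shape calculus}\label{sec:calculus}
Call a Lipschitz field $\Theta$ \emph{admissible} if it has compact support in $\Omega\setminus\overline D$, and write $\|\Theta\|=\|\Theta\|_{W^{1,\infty}}$. For small $\|\Theta\|$, the map $F_\Theta=\mathrm{id}+\Theta$ is bi-Lipschitz from $\Omega$ onto itself.

Suppose that $\Gamma$ is locally the graph of $\varphi$, and let $\Theta'$ denote the first $d-1$ components of $\Theta$. Then $x'\mapsto x'+\Theta'(x',\varphi(x'))$ is a small Lipschitz perturbation of the identity. So $F_\Theta(\Gamma)$ is again a graph in a slightly smaller cylinder, with a uniformly bounded Lipschitz constant. Consequently Section~\ref{sec:state} applies to the lenses $F_\Theta(\Omega_l)$ with uniform constants.

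Let $u_\Theta$ be the state for $F_\Theta(\Omega_l)$, with associated $T^*_\Theta$ and $R_\Theta$. Put $u^\Theta=u_\Theta\circ F_\Theta$ and
\begin{equation}\label{expand}
\begin{aligned}
I_\Theta&=\det DF_\Theta=1+\dv\Theta+O(\|\Theta\|^2),\\
B_\Theta&=I_\Theta\,DF_\Theta^{-1}DF_\Theta^{-T}=I-A_\Theta+O(\|\Theta\|^2).
\end{aligned}
\end{equation}
A change of variables gives $\dt^2m(u^\Theta)+\A u^\Theta=G[g]+f_\Theta+\ell_\Theta$, with the coefficients of the reference lens and
\begin{align*}
f_\Theta&=(1-I_\Theta)\,\dt^2m(u^\Theta),\\
\langle\ell_\Theta,\phi\rangle&=\int_\Omega(I-B_\Theta)(c^2\nabla u^\Theta+b\nabla\dot u^\Theta)\cdot\nabla\phi .
\end{align*}

\begin{theorem}\label{thm:continuity}
Let $T<T^*$. There are $\delta,C>0$ such that, for admissible $\Theta$ with $\|\Theta\|\le\delta$,
\[
T_\Theta^*>T,\qquad R_\Theta(T)\le R(T)+1,\qquad\|u^\Theta-u\|_{\E_0(T)}\le C\|\Theta\| .
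\]
\end{theorem}

\begin{proof}
Let $t_\Theta$ be the supremum of the times $t\le T$, $t<T_\Theta^*$, with $R_\Theta(t)\le R(T)+1$. For $t<t_\Theta$, Theorem~\ref{thm:state}(a) bounds $u^\Theta$ in $\E_2(t)$ and $\dot u^\Theta$ in $L^\infty(C^\theta)$, uniformly in $t$ and $\Theta$. Hence
\[
\|f_\Theta\|_{L^1(L^2)}+\|\dot\ell_\Theta\|_{L^1(V^\star)}\le C\|\Theta\| .
\]
The difference $z=u^\Theta-u$ solves
\begin{equation}\label{difference}
\dt^2(\bar\alpha z)+\A z=f_\Theta+\ell_\Theta,\qquad\bar\alpha=1-k(u+u^\Theta).
\end{equation}
Lemma~\ref{lem:linear} gives $\|z\|_{\E_0(t)}\le C\|\Theta\|$. By \eqref{interp}, $\|\dot z\|_{L^\infty(Q_t)}\le C\|\Theta\|^\vartheta$. For small $\delta$ we therefore have $R_\Theta(t)\le R(T)+\frac12$ for all $t<t_\Theta$. Theorem~\ref{thm:state}(b) now shows first that $T^*_\Theta>t_\Theta$, and then that $t_\Theta=T$.
\end{proof}

\section{Shape derivative of the cost function}\label{sec:derivative}
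We start with the volume expression. As in \cite{MNWW}, we use the variational method of \cite{IKP}, which avoids differentiating the state with respect to the shape.

\begin{proposition}\label{prop:volume}
Let $T<T^*$ and assume \eqref{target}. For admissible $\Theta$ with $\|\Theta\|\le\delta$,
\[
J(F_\Theta(\Omega_l))=J(\Omega_l)+dJ(\Omega_l)\Theta+O(\|\Theta\|^2),
\]
where
\begin{equation}\label{volume}
dJ(\Omega_l)\Theta=\int_{Q_T}\Bigl((c^2\nabla u+b\nabla\dot u)\cdot A_\Theta\nabla p-\dt^2m(u)\,p\,\dv\Theta\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $z=u^\Theta-u$. Since $F_\Theta=\mathrm{id}$ on $D$, Theorem~\ref{thm:continuity} shows that the cost changes by $\int_{Q_T}h_Dz+O(\|\Theta\|^2)$. Test \eqref{adjoint} with $z$ and \eqref{difference} with $p$, and integrate by parts in time. The endpoint terms vanish. Since $\bar\alpha z=\alpha z-kz^2$, we obtain
\begin{align*}
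\int_{Q_T}h_Dz={}&\int_{Q_T}\bigl(kz^2+(1-I_\Theta)m(u^\Theta)\bigr)\ddot p\\
&+\int_{Q_T}(I-B_\Theta)\nabla u^\Theta\cdot(c^2\nabla p-b\nabla\dot p).
\end{align*}
We have $\|z^2\|_{L^2}\le C\|z\|_V^2\le C\|\Theta\|^2$. Replacing $u^\Theta$ by $u$ in the other terms also costs $O(\|\Theta\|^2)$. Insert \eqref{expand} and integrate by parts in time once more.
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ and $\Omega_l$ be Lipschitz, with $\overline\Omega_l\subset\Omega\subset\R^d$ and $d\in\{2,3\}$. Let $c_l,c_f>0$, $b_l,b_f\ge0$ and $k_l,k_f\in\R$. Assume \eqref{g} and \eqref{target}, and let $T<T^*$. Then $u\in W^{1,\infty}(\M)$ and $p\in L^2(\M)$, and the function
\begin{equation}\label{density}
\G=-\int_0^T\Bigl(2\jump k\,u\dot u\dot p+\jump{c^2}\,\nabla u_l\cdot\nabla p_f+\jump b\,\nabla\dot u_l\cdot\nabla p_f\Bigr)dt
\end{equation}
belongs to $L^{q/2}(\Gamma)$, where $q/2>1$. There are $\delta,C>0$ such that, for every admissible $\Theta$ with $\|\Theta\|\le\delta$, the lens $F_\Theta(\Omega_l)$ has a unique regular state on $[0,T]$, and
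\[
\Bigl|J(F_\Theta(\Omega_l))-J(\Omega_l)-\int_\Gamma\G\;\Theta\cdot n\,d\sigma\Bigr|\le C\|\Theta\|_{W^{1,\infty}}^2 .
\]
\end{theorem}

\begin{proof}
The assertions about the states are in Theorems~\ref{thm:state} and~\ref{thm:continuity}. Propositions~\ref{prop:adjoint} and~\ref{prop:interface}, in reversed time, give $p\in L^2(\M)$. Thus $\G\in L^{q/2}(\Gamma)$ by Lemma~\ref{lem:M}. It remains to transform \eqref{volume}.

Write $m=m(u)$, $a_i=c_i^2+b_i\dt$ and $a_i^*=c_i^2-b_i\dt$. Choose $\eta=1$ on the support of $\Theta$ in \eqref{rep}. For almost every time we may then apply \eqref{rellich} in $\Omega_i$ to $a_iu$ and $p$. This splits \eqref{volume} into interior terms and surface terms.

In $\Omega_i$ we have $a_i\Delta u=\ddot m$, $a_i^*\Delta p=\alpha\ddot p$ and $\alpha\nabla u=\nabla m$. Also $\dot m=\alpha\dot u\in L^\infty(H^1(\Omega_i))$. After integration by parts in time, the interior terms are
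\begin{align*}
-\sum_i\int_0^T\!\!\int_{\Omega_i}\bigl(\ddot m\,\dv(p\Theta)+\ddot p\,\Theta\cdot\nabla m\bigr)
&=\sum_i\int_0^T\!\!\int_{\Omega_i}\dv(\dot m\,\dot p\,\Theta)\\
&=-\int_0^T\!\!\int_\Gamma2\jump k\,u\dot u\dot p\;\Theta\cdot n .
\end{align*}

The surface terms are the integral over $\Gamma\times(0,T)$ of
\begin{equation}\label{surface}
\jump{(a\dn u)\,\Theta\cdot\nabla p}+\jump{\dn p\;\Theta\cdot a\nabla u}-\jump{a\nabla u\cdot\nabla p}\,\Theta\cdot n .
\end{equation}
By \eqref{conditions}, the flux $\Phi=a_l\dn u_l=a_f\dn u_f$ has no jump. By Lemma~\ref{lem:M}(a), the first term in \eqref{surface} is therefore $\Phi\jump{\dn p}\,\Theta\cdot n$.

The adjoint interface condition $a_l^*\dn p_l=a_f^*\dn p_f$ implies
\[
\int_0^T\!\!\int_\Gamma(a_l\phi)\,\dn p_l=\int_0^T\!\!\int_\Gamma(a_f\phi)\,\dn p_f\qquad\text{for causal }\phi\in H^1(L^2(\Gamma)).
\]
Take $\phi=\Theta\cdot\nabla u_l$. The second term in \eqref{surface} then has the same integral as $(a_f\jump{\dn u})\,\dn p_f\;\Theta\cdot n$. For the third term, Lemma~\ref{lem:M}(a) gives
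\[
\jump{a\nabla u\cdot\nabla p}=\bigl((a_l-a_f)\nabla u_l\bigr)\cdot\nabla p_f+\Phi\jump{\dn p}+(a_f\jump{\dn u})\,\dn p_f .
\]
The last two summands cancel the first two terms of \eqref{surface}. What remains is $-((a_l-a_f)\nabla u_l)\cdot\nabla p_f\;\Theta\cdot n$, which completes \eqref{density}.
\end{proof}

\section{Vanishing sound diffusivity}\label{sec:limit}
The integral in \eqref{psi} has so far been bounded only for fixed $b$. We can bound it uniformly under the condition
\begin{equation}\label{S}
\text{the essential spectral radius of $K_0$ on $L^2(\Gamma)$ is less than $\tfrac12$.}\tag{S}
\end{equation}
This is known for $C^1$ domains, convex domains, Lipschitz curvilinear polygons and three-dimensional Lipschitz polyhedra; see \cite[Section 1.1]{CHPV} and the references there. In particular it holds for planar lenses bounded by circular arcs that meet at nonzero angles, as in \cite{MNWW}. Kenig conjectured it for all Lipschitz domains, but a counterexample is given in \cite{CS}.

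\begin{lemma}\label{lem:uniform}
If \eqref{S} holds and $q>2$ is close enough to $2$, then $C_\Gamma$ can be chosen independently of $b_l,b_f\ge0$. If $d=2$, then for every Lipschitz lens \eqref{interface} holds uniformly in $b_l,b_f\ge0$ with $\M$ replaced by $C^\theta(\overline\Omega)$, for some $\theta>0$.
\end{lemma}

\begin{proof}
Under \eqref{S}, $M_\rho$ is Fredholm on $L^2(\Gamma)$ for complex $|\rho|\le1$. It has index zero by continuity in $\rho$, and it is injective by Lemma~\ref{lem:invert}. So it is invertible, uniformly on the closed disc. By Shneiberg's theorem the same holds on $X=L^q(\Gamma)$ for $q$ near $2$.

If $d=2$ and \eqref{S} is not assumed, apply Shneiberg's theorem at $H^{-1/2}(\Gamma)$ instead. It gives uniform invertibility on $X=H^{-1/2+\theta}(\Gamma)$ for small $\theta>0$. By the trace theorem and duality, $S$ maps this space into $H^{1+\theta}(\R^2)\subset C^\theta$.

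In both cases, \eqref{duhamel} reduces the assertion to a uniform bound for $\int_0^\infty\|e^{-s\mathsf L}\|_{X\to X}\,ds$. For $\operatorname{Re}\lambda\ge0$,
\[
\lambda+\mathsf L=(\lambda+1)M_{\rho(\lambda)}M_b^{-1},\qquad\rho(\lambda)=\frac{\rho_b+\rho_c}2+\frac{\rho_b-\rho_c}2\,\frac{\lambda-1}{\lambda+1}.
\]
Since $|\rho(\lambda)|\le\max(|\rho_b|,|\rho_c|)\le1$, this operator is invertible. The spectrum of $\mathsf L$ thus lies in the open right half-plane, and $\|e^{-s_0\mathsf L}\|<\frac12$ for some $s_0$. Now $\mathsf L$ depends on $b$ only through $\rho_b\in[-1,1]$, and does so continuously in norm. By compactness, $\|e^{-s\mathsf L}\|\le Ce^{-\kappa s}$ with $C,\kappa>0$ independent of $b$.
\end{proof}

We now fix the lens and all data except $b$. A subscript $b$ or $0$ on a state, a lifespan, a derivative or one of $\A$, $G$ indicates the diffusivity. Put $\beta=b_l+b_f$.

\begin{theorem}\label{thm:limit}
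Let $T<T_0^*$ and $u_d\in H^1(0,T;L^2(D))$.

\textup{(a)} Suppose that $d=2$ or that \eqref{S} holds. Then for all sufficiently small $\beta$ we have $T_b^*>T$, and
\[
|dJ_b(\Omega_l)\Theta-dJ_0(\Omega_l)\Theta|\le C\beta\|\Theta\|\qquad\text{for all admissible }\Theta .
\]

\textup{(b)} If \eqref{S} holds and $g\in H^5(L^4(\Gamma_n))$, then also $\|\G_b-\G_0\|_{L^{q/2}(\Gamma)}\le C\beta$.
\end{theorem}

\begin{proof}
(a) The difference $z=u_b-u_0$ solves
\begin{equation}\label{zb}
\dt^2(\bar\alpha z)+\A_0z=\ell:=(G_b-G_0)[g]-(\A_b-\A_0)u_b,
\end{equation}
where $\bar\alpha=1-k(u_b+u_0)$. As long as $R_b(t)\le R(T)+1$, where $R$ refers to $u_0$, Theorem~\ref{thm:state}(a) bounds $u_b$ in $\E_2(t)$. By Lemma~\ref{lem:uniform}, its proof also bounds $\dot u_b$ in $L^\infty(C^\theta)$, uniformly in $b$. The $\E_2$ norm controls $\nabla\ddot u_b$ and $\dt^3u_b|_{\Gamma_a}$, so $\|\dot\ell\|_{L^1(V^\star)}\le C\beta$. Lemma~\ref{lem:linear} and the continuation argument of Theorem~\ref{thm:continuity} give $T_b^*>T$ and
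\begin{equation}\label{z0}
\|z\|_{\E_0(T)}\le C\beta .
\end{equation}
Here and below, the norms of differences are those for $b=0$.

By Proposition~\ref{prop:adjoint}, $p_b$ is bounded in $\E_1$. Reverse time, and put $\alpha=1-2ku_0$, $y=p_b-p_0$ and $Y=\dt^{-1}y$. Then
\begin{equation}\label{y}
\alpha\ddot y+\A_0y=h-(\A_b-\A_0)p_b,\qquad h=2z\chi_D+2kz\ddot p_b .
\end{equation}
The right side is $O(\beta)$ in $L^1(V^\star)$, because $\|z\ddot p_b\|_{L^{3/2}}\le C\|z\|_V$. The time integral of the left side is
\[
\dt(\alpha\dot Y)-2\dot\alpha\dot Y+\dt^{-1}(\ddot\alpha\dot Y)+\A_0Y .
\]
Hence Lemma~\ref{lem:linear} gives
\begin{equation}\label{Y0}
\|Y\|_{\E_0(T)}\le C\beta .
\end{equation}
In the original time variable, $Y(t)=\int_t^Ty$. Subtract the two formulas \eqref{volume} and integrate by parts in time. The difference of the derivatives is
\begin{multline*}
\int_{Q_T}\bigl((c^2\nabla z+b\nabla\dot u_b)\cdot A_\Theta\nabla p_b+c^2\nabla\dot u_0\cdot A_\Theta\nabla Y\bigr)\\
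-\int_{Q_T}\bigl(\bar\alpha z\ddot p_b+\dt^2m(u_0)\,y\bigr)\dv\Theta .
\end{multline*}
By \eqref{z0} and \eqref{Y0}, it is $O(\beta\|\Theta\|)$.

(b) We first gain one more time derivative of the state. For this paragraph let $u=u_b$, including $b=0$, and put $\alpha=1-2ku$ and $v=\ddot u$. Let $w\in\E_0$ solve
\[
\dt(\alpha\dot w)+4\dot\alpha\dot w+10\ddot\alpha w+\A w=G[\dt^3g].
\]
Integrate once and subtract \eqref{twice}, using $-6kv^2=6\dt^{-1}(\ddot\alpha\dot v)$. The function $W=\dt^{-1}w-v$ satisfies
\[
\dt(\alpha\dot W)+3\dot\alpha\dot W+6\dt^{-1}(\ddot\alpha\dot W)+\A W=0 .
\]
By Lemma~\ref{lem:linear}, $W=0$. Thus $u_b$ is bounded in $\E_3$. Proposition~\ref{prop:interface} and Lemma~\ref{lem:uniform}, applied to \eqref{twice} and \eqref{adjoint}, now bound $u_b$ in $W^{2,\infty}(\M)$ and $p_b$ in $L^\infty(\M)$, uniformly in $b$.

It follows that $\|\ddot\ell\|_{L^1(V^\star)}\le C\beta$ in \eqref{zb}. Differentiating that equation gives
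\[
\dt(\bar\alpha\ddot z)+2\dot{\bar\alpha}\ddot z+3\ddot{\bar\alpha}\dot z+\A_0\dot z=\dot\ell-(\dt^3\bar\alpha)z .
\]
Since $\dt^3\bar\alpha$ is bounded in $L^\infty(L^6)$, Lemma~\ref{lem:linear} and \eqref{z0} yield $\|z\|_{\E_1}\le C\beta$. In the subdomains, on $\Gamma$ and on $\partial\Omega$ we have, respectively,
\begin{gather*}
c^2\Delta z=\dt^2(\bar\alpha z)-b\Delta\dot u_b,\\
\jump{c^2\dn z}=-\jump{b\,\dn\dot u_b},\qquad\dn z=-c_f^{-1}\chi_{\Gamma_a}\dot z .
\end{gather*}
Lemma~\ref{lem:M}(b) gives $\|z\|_{L^\infty(\M)}\le C\beta$. In particular, the function $h$ in \eqref{y} is $O(\beta)$ in $L^\infty(L^2)$.

Reverse time again, with $\alpha=1-2ku_0$, and put $Z=\dt^{-2}y$. By \eqref{y} and \eqref{conditions},
\begin{gather*}
c^2\Delta Z=\alpha y-2\dt^{-1}(\dot\alpha y)+\dt^{-2}(\ddot\alpha y-h)-b\Delta\dt^{-1}p_b,\\
\jump{c^2\dn Z}=-\jump{b\,\dn\dt^{-1}p_b},\qquad\dn Z=-c_f^{-1}\chi_{\Gamma_a}Y .
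\end{gather*}
We now know that $\ddot\alpha$ is bounded. So \eqref{Y0} and Lemma~\ref{lem:M}(b) give $\|Z\|_{L^\infty(\M)}\le C\beta$.

Return to the original time, in which $y=-\dot Y=\ddot Z$. Integration by parts in \eqref{density} gives
\begin{align*}
\G_0-\G_b={}&\jump k\int_0^T\bigl(2(z\dot u_b+u_0\dot z)\dot p_b-\dt^3(u_0^2)\,Y\bigr)\,dt\\
&+\jump{c^2}\int_0^T\bigl(\nabla z_l\cdot\nabla(p_b)_f+\nabla(\ddot u_0)_l\cdot\nabla Z_f\bigr)\,dt\\
&+\jump b\int_0^T\nabla(\dot u_b)_l\cdot\nabla(p_b)_f\,dt .
\end{align*}
The first line is $O(\beta)$ in $L^2(\Gamma)$, by the trace from $V$ to $L^4(\Gamma)$. The other two are $O(\beta)$ in $L^{q/2}(\Gamma)$, by Lemma~\ref{lem:M}(a).
\end{proof}

\section{Conclusion and outlook}
For excitations satisfying \eqref{g}, the surface gradient of \cite{MNWW} is the derivative of the tracking cost at every immersed Lipschitz lens, with or without damping. It remains so until the equation degenerates or the time derivative of the pressure becomes unbounded. Under the hypotheses of Theorem~\ref{thm:limit}, neglecting the diffusivity changes it by $O(b_l+b_f)$.

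Some questions remain open. We do not know whether \eqref{S} is necessary in Theorem~\ref{thm:limit}, and we have not shown that the constants $\delta$ and $C$ of Theorem~\ref{thm:main} are uniform as $b\to0$. Shape sensitivity of undamped waves after a shock has formed would need different methods.

\end{document}
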